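\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\X}{\mathcal X}
\newcommand{\T}{\mathcal T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\step}[2]{\medskip\noindent{\bf\em Step #1.} \underline{\em #2}\par\smallskip}
\allowdisplaybreaks

\title{Persistent Contrastive Divergence Learning\\ without Bounded Iterates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns likelihood maximization in graphical models with hidden variables, when both the E and the M step use only a few transitions of persistent Markov chains. Jang, Choi, Yi and Shin showed that this algorithm approaches the stationary points of the likelihood, assuming bounded iterates and separated time-scales. We remove both assumptions. For polynomial step-sizes whose M-step exponent exceeds a model-dependent threshold, the unmodified algorithm has the following behavior with probability arbitrarily close to one. The parameters grow at most logarithmically, the likelihood converges, and its gradient vanishes at a polynomial rate. The parameters either tend to infinity or converge to a single point, which is not a strict saddle if the E step is at least as fast as the M step. Examples show that neither the threshold nor the exceptional probability can be dropped, and that our bounds on parameter growth and on the likelihood have the right order.
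\end{abstract}

\section{Introduction}

Graphical models with hidden variables, such as deep Boltzmann machines, are usually trained by likelihood ascent. The gradient is a difference of two intractable expectations, one with the visible units clamped to the data and one with all units free. Persistent methods \cite{Y88,Y89,T08} estimate them with Markov chains (MCs) that make only a few transitions between parameter updates.

Jang, Choi, Yi and Shin \cite{JCYS} studied such a method, called {\em Adiabatic Persistent Contrastive Divergence} (APCD). They proved convergence to the set of stationary points, provided that the ratio of the two step-sizes tends to $0$ or $\infty$ and that the iterates stay bounded. The second hypothesis is often false. If one visible unit of a Boltzmann machine is zero in every observation, as the corner pixels of MNIST are, then the derivative of the log-likelihood in its bias is negative everywhere. No stationary point exists, so the iterates are almost surely unbounded. This case is hard because the mixing time of a Gibbs sampler can be exponential in the norm of the parameter.

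In this paper, we analyze APCD without either hypothesis. Our main observation is that the algorithm limits its own growth. While the accumulated sampling error is bounded, the parameter is at most {\em logarithmic} in the sum of the step-sizes, whatever the E step does. Mixing times are then a small power of the iteration count, and this keeps the sampling error bounded. A gradient inequality that remains valid at infinity then gives convergence rates. We also exclude strict saddles when the E step is at least as fast as the M step. Saddle avoidance is suggested in \cite{JCYS}, but not proved there.

The closest earlier work on stability is by Younes \cite{Y88,Y89,Y99}. He controls the unprojected recursion through step-sizes $b/t$ with $b$ small, and shows that such recursions can otherwise diverge with positive probability. These step-sizes sum to $O(\log t)$, which allows only logarithmic rates when the optimum is at infinity (Section~\ref{sec:ex}). The projection schemes of \cite{AMP,AV} use a Lyapunov function to confine the iterates. The recent two-time-scale stability theorem of \cite{MCLZ} needs globally asymptotically stable equilibria. The rates in \cite{KMMW} assume mixing bounds uniform in the parameter, and \cite{VAD} treats a Langevin variant under dissipativity and moment conditions. To our knowledge, no earlier result gives polynomial rates for persistent Gibbs learning when the parameters and the mixing times both diverge.

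Several of our tools have known sources. The growth bound is a positive-temperature version of the theorem of Adler et al.\ \cite{Adler} that greedy error diffusion on a polytope is bounded. Showing that a slowly expanding constraint is never reached is a strategy of Saksman and Vihola \cite{SV}. Our energy function follows Haraux and Jendoubi \cite{HJ}. Single-point convergence of {\em bounded} stochastic gradient iterates is proved in \cite{Tadic,DK} by the \L ojasiewicz method, which we also use. For saddle avoidance in other settings see \cite{Pem,BD,QMMZ}; the idea of comparing two runs appears in \cite{Jin}.

\section{Preliminaries}

\subsection{Graphical model}

\noindent{\bf Exponential family.} Let $\X=\X^v\times\X^h$ be a finite set of configurations $x=(v,h)$, and let $\phi:\X\to\R^d$. For $\theta\in\R^d$, put
\[
p_\theta(x)=e^{\ip{\theta}{\phi(x)}-A(\theta)},\qquad A(\theta)=\log\sum_{x}e^{\ip{\theta}{\phi(x)}}.
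\]
As in \cite{JCYS}, the family is {\em minimal}: $\ip{u}{\phi}$ is constant only for $u=0$. Hence $\nabla^2A(\theta)=\mathrm{Cov}_\theta(\phi)$ is positive definite.

\smallskip\noindent{\bf Mean parameter.} Let $P$ be the convex hull of $\phi(\X)$ and $D$ its Euclidean diameter. The mean parameter $\nabla A(\theta)=\E_\theta\phi$ lies in $P$.

\subsection{Marginal likelihood}

For data $v^1,\dots,v^N$, the marginal log-likelihood is
\[
l(\theta)=\frac1N\sum_n\log p_\theta(v^n)=B(\theta)-A(\theta),\qquad
B(\theta)=\frac1N\sum_n\log\sum_h e^{\ip{\theta}{\phi(v^n,h)}}.
\]
It is real analytic and nonpositive. Moreover $\nabla B(\theta)\in P$, and both $\nabla^2A$ and $\nabla^2B$ lie between $0$ and $D^2I$.

\section{APCD without bounded iterates}

\subsection{Algorithm description}

The iteration counter starts at $t_0\ge1$, from a deterministic state. The algorithm keeps $M$ clamped chains $h^{n,m}_t$ per observation and $M$ free chains $x^m_t$. Given the past $\F_t$, the chains move independently. Each makes $\ell$ transitions of a sampler for $p_{\theta_t}(\cdot|v^n)$ or $p_{\theta_t}$, respectively. The updates are
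\begin{align}
\text{\bf E step:}\quad&\mu_{t+1}=\mu_t+a_t\Big(\frac1{NM}\sum_{n,m}\phi(v^n,h^{n,m}_{t+1})-\mu_t\Big),\label{eq:E}\\
\text{\bf M step:}\quad&\theta_{t+1}=\theta_t+b_t\Big(\mu_{t+1}-\frac1M\sum_m\phi(x^m_{t+1})\Big).\label{eq:M}
\end{align}
This is Algorithm 1 of \cite{JCYS}. We write the two sample averages as $\nabla B(\theta_t)+\xi_{t+1}$ and $\nabla A(\theta_t)+\zeta_{t+1}$.

\smallskip\noindent{\bf Samplers.} For any one chain, let $K_\theta$ be its $\ell$-step transition matrix, $\pi_\theta$ its target, and $\Pi_\theta$ the matrix with all rows equal to $\pi_\theta$. Put $G_\theta=(I-K_\theta+\Pi_\theta)^{-1}$. We use the following conditions on every chain.
\begin{itemize}
\item[\bf(S1)] $K_\theta$ is irreducible, aperiodic, $\pi_\theta$-reversible and locally Lipschitz in $\theta$.
\item[\bf(S2)] $K_\theta$ is globally Lipschitz, and $\|G_\theta\|\le Ce^{\kappa\|\theta\|}$ for some $C,\kappa>0$.
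\end{itemize}
Both hold for the random-scan Gibbs sampler on $k$ units. Its conditional probabilities have bounded gradients, and $k$ transitions reach any state with probability at least $ce^{-kD\|\theta\|}$. Doeblin's bound then gives $\kappa=kD$. Reversibility is used only for saddle avoidance.

\subsection{Convergence analysis}

Let $\Lambda$ be the constant of Lemma~\ref{lem:norm}, which depends only on $\phi$. Define
\[
\gamma_0=1-\min\Big\{\frac1{18},\frac1{8\kappa\Lambda}\Big\},\quad
\beta_t=1+\sum_{s=t_0}^{t-1}b_s,\quad
\sigma_t=1+\sum_{s=t_0}^{t-1}\min\{a_s,b_s\}.
\]
Let $\T$ be the event that, for all large $t$,
\begin{equation}\label{eq:tame}
\|\theta_t\|\le\frac{\log t}{8\kappa}.
\end{equation}

\begin{theorem}\label{thm:main}
Assume {\bf(S1)}, {\bf(S2)} and $\mu_{t_0}\in P$. Take step-sizes in $(0,1]$ of the form
\[
a_t=at^{-\alpha},\qquad b_t=bt^{-\gamma},\qquad 0\le\alpha<1,\quad\gamma_0<\gamma\le1.
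\]
{\bf(a)} Fix $R>0$. If $t_0$ is large enough and $\|\theta_{t_0}\|\le R$, then \eqref{eq:tame} holds for all $t\ge t_0$ with probability at least $1-\exp(-t_0^{1/13})$.

\smallskip\noindent{\bf(b)} For every $t_0$, the following hold almost surely on $\T$, with constants that may depend on the sample path.
\begin{itemize}
\item[(i)] $\|\theta_t\|\le\Lambda\log\beta_t+O(1)$.
\item[(ii)] $l(\theta_t)$ has a finite limit $l_\infty$, and
\[
\|\nabla l(\theta_t)\|^2=O(1/\sigma_t),\qquad\min_{s\le t}\|\nabla l(\theta_s)\|=O(1/\sigma_t).
\]
\item[(iii)] Either $\|\theta_t\|\to\infty$, or $\theta_t$ converges to a single stationary point $\theta_\infty$.
\item[(iv)] If $\alpha\le\gamma$, then $|l(\theta_t)-l_\infty|=O(1/\beta_t)$, and in the second case of (iii) we have $\nabla^2l(\theta_\infty)\preceq0$.
\end{itemize}
\end{theorem}

For $\alpha\le\gamma<1$, the rates are $O(t^{-(1-\gamma)})$. The theorem allows equal time-scales, and also $a_t\equiv1$. The choice $b_t=b/t$ is allowed for every model and every $b$. If also $b<1/(8\kappa D)$, then $\T$ always occurs. When $\|\theta_t\|\to\infty$, part (ii) shows that each limit point $p$ of the distributions $p_{\theta_t}$ has log-likelihood $l_\infty$ and solves the likelihood equations $\frac1N\sum_n\E_p[\phi|v^n]=\E_p\phi$.

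A simple safeguard removes the exceptional event.

\begin{corollary}
In the setting of Theorem~\ref{thm:main}, reset $\theta_t$ to $0$ whenever \eqref{eq:tame} fails. Then, for every $t_0$, there are almost surely finitely many resets and (i)--(iv) hold.
\end{corollary}
\begin{proof}
The bound in (a) is uniform in $\mu_{t_0}\in P$ and in the states of the chains. So each sufficiently late reset is the last with conditional probability at least $1/2$. Apply (b) from each of the countably many possible times of the last reset.
\end{proof}

On bounded paths, time-scale separation is unnecessary for general step-sizes too.

\begin{theorem}\label{thm:bdd}
Assume {\bf(S1)}, and let $\mu_{t_0}$ be arbitrary. Let $a_t,b_t>0$ be nonincreasing, with $\sum a_t=\sum b_t=\infty$ and $\sum(a_t^2+b_t^2)<\infty$. Then, almost surely on $\{\sup_t\|\theta_t\|<\infty\}$, $l(\theta_t)$ converges and $\nabla l(\theta_t)\to0$.
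\end{theorem}

For locally Lipschitz samplers this contains the result proved in \cite{JCYS}, whose argument also uses monotone step-sizes. Both theorems are proved in the appendix.

\smallskip\noindent{\bf Proof sketch.} For Theorem~\ref{thm:main}, we build a norm $W$ with a subgradient $n$ at each $\theta\ne0$ such that
\[
\ip{n}{\mu-\nabla A(\theta)}\le Ce^{-W(\theta)/\Lambda}\qquad\text{for all }\mu\in P.
\]
Thus $e^{W/\Lambda}$ grows at most linearly in $\beta_t$, and an induction gives (a). Next, with $m=b_t/a_t$ frozen, the mean dynamics is the damped second-order system
\[
m\ddot\theta+\big(I+m\nabla^2A(\theta)\big)\dot\theta=\nabla l(\theta).
\]
Its energy is monotone for every $m>0$, so the time-scales need not be separated. The rates follow from $\|\nabla l\|\ge c|l-l_\infty|$, which holds wherever $l$ is close to $l_\infty$, however large $\theta$ is. Finally, two independent continuations of a run near a strict saddle separate with probability bounded away from zero.

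\section{Examples}\label{sec:ex}

We now show that the restrictions in Theorem~\ref{thm:main} are necessary. Part (1) below is in the spirit of the example in \cite[Section 6.3]{Y99}.

\smallskip\noindent{\bf Basic setup.} We use the random-scan Gibbs sampler with $M=\ell=1$, no hidden units, $\theta_{t_0}=0$ and $b_t=bt^{-\gamma}$. The data mean of $\phi$ is $0$, and $\mu_t\equiv0$.

\begin{proposition}
\begin{itemize}
\item[(1)] There is a model in which $l(\theta_t)\to-\infty$ with positive probability, for every $t_0$, whenever $\gamma<1$, or $\gamma=1$ and $b>1$.
\item[(2)] For each $\gamma\in(1/2,1)$ there is a model in which $l(\theta_t)\to-\infty$ almost surely, for all $b$ and $t_0$.
\item[(3)] There is a model in which, under the hypotheses of Theorem~\ref{thm:main} and almost surely on $\T$, $\theta_t=\log\beta_t+o(1)$ and $-l(\theta_t)\sim l'(\theta_t)\sim1/\beta_t$.
\end{itemize}
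\end{proposition}

\begin{proof}
For (1) and (2), let $x=(z,y)\in\{0,1\}\times\{-1,1\}^3$. Let $\chi(y)=0$ if $y=\pm\mathbf1$ and $\chi(y)=1$ otherwise, and let $\mathrm{maj}(y)$ be the majority sign. Put
\[
\phi_1=-z-L\chi(y),\qquad\phi_2=(1+J\chi(y))\,\mathrm{maj}(y).
\]
The data are $(0,\mathbf1)$ and $(0,-\mathbf1)$, so $l(\theta)=-A(\theta)\le-|\theta_2|$. Start the chain at $(0,\mathbf 1)$. If $y_t$ is eventually constant in time, then $|\theta_{2,t}|\to\infty$ and $l(\theta_t)\to-\infty$.

(1) Take $L=0$ and $J=1$. Until $y$ leaves $\mathbf1$, we have $\theta_{2,t}=1-\beta_t$. The probability of leaving at step $t$ is at most $\min\{1/2,e^{1-\beta_t}\}$, which is summable. So $y$ never leaves with positive probability.

(2) Take $J=0$ and $L>2/(1-\gamma)$. Then $\theta_{1,t}$ is nondecreasing and at least $\sum_{s<t}b_sz_{s+1}$. Also $\Pr[z_{s+1}=1|\F_s]\ge e^{-\theta_{1,s}}/8$. Since $\sum b_s^2<\infty$, martingale convergence gives $\theta_{1,t}\ge\beta_te^{-\theta_{1,t}}/8-O(1)$. Hence $\theta_{1,t}\ge\frac12\log\beta_t$ eventually. From then on, $y$ leaves $\pm\mathbf1$ with conditional probability at most $\beta_t^{-L/2}$, which is summable. By the conditional Borel--Cantelli lemma it leaves finitely often. From any other state it enters $\{\pm\mathbf1\}$ with probability at least $1/8$. So $y_t$ is eventually constant.

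(3) Take $\X=\{0,1\}$, $\phi(z)=-z$ and the single observation $0$, so that $l(\theta)=-\log(1+e^{-\theta})$. By Theorem~\ref{thm:main}(ii), $\theta_t\to\infty$. By \eqref{eq:y} below, there is a sequence $y_t=\theta_t+o(1)$ with $y_{t+1}-y_t=b_t/(1+e^{\theta_t})$. Hence $e^{y_{t+1}}-e^{y_t}\sim b_t$, and $e^{\theta_t}\sim\beta_t$.
\end{proof}

\section{Conclusion}

We have shown that APCD converges at polynomial rates without bounded iterates, projections or time-scale separation. Our threshold $\gamma_0$ is explicit but conservative, since $\Lambda$ is at least exponential in $d$. We have not excluded degenerate saddles, nor strict ones when $\alpha>\gamma$. We also leave open whether $p_{\theta_t}$ has a single limit when $\|\theta_t\|\to\infty$.

\appendix
\section*{Appendix: Proofs of Theorems \ref{thm:main} and \ref{thm:bdd}}

Section~\ref{sec:pre} contains a noise decomposition, the growth bound and the gradient inequality. Sections~\ref{sec:p1} and~\ref{sec:p2} prove the theorems. Positive constants $c,C$ may change from line to line, and sums over $s<t$ start at $t_0$.

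\section{Preliminary: Markov noise and geometry of the model}\label{sec:pre}

In both theorems $\mu_t$ is bounded, since \eqref{eq:E} is a convex combination once $a_t\le1$. Hence $\|\theta_{t+1}-\theta_t\|\le Cb_t$. In Theorem~\ref{thm:main}, $\mu_t\in P$ and we may take $C=D$. We start with the standard Poisson decomposition \cite{BMP}.

\begin{lemma}\label{lem:poisson}
Let $z_t$ be one of the chains, $f$ a function on its state space, and $\hat f_\theta=G_\theta f$. Put $r_t=K_{\theta_t}\hat f_{\theta_t}(z_t)$ and $\Delta_{t+1}=\hat f_{\theta_t}(z_{t+1})-r_t$. Then $\E[\Delta_{t+1}|\F_t]=0$ and
\[
f(z_{t+1})-\pi_{\theta_t}f=\Delta_{t+1}+r_t-r_{t+1}+\varepsilon_{t+1}.
\]
Under {\bf(S2)}, $|\Delta_{t+1}|+|r_t|\le Ce^{\kappa\|\theta_t\|}$ and $|\varepsilon_{t+1}|\le Cb_te^{2\kappa\|\theta_t\|}$. Under {\bf(S1)} alone, the exponentials are replaced by locally bounded functions of $\theta_t$.
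\end{lemma}
\begin{proof}
We have $\hat f_\theta-K_\theta\hat f_\theta=f-\pi_\theta f$. So the identity holds with $\varepsilon_{t+1}=(K_{\theta_{t+1}}\hat f_{\theta_{t+1}}-K_{\theta_t}\hat f_{\theta_t})(z_{t+1})$. The bounds follow because $\Pi_\theta$ is Lipschitz and $G_{\theta'}-G_\theta=G_{\theta'}(K_{\theta'}-K_\theta-\Pi_{\theta'}+\Pi_\theta)G_\theta$.
\end{proof}

Averaging over chains decomposes $\xi$ and $\zeta$ in the same way. We mark the resulting terms by superscripts $E$ and $M$.

\begin{lemma}\label{lem:norm}
There are a constant $\Lambda$ and a norm $W\ge\|\cdot\|$, depending only on $\phi$, with the following property. At each $y\ne0$, $W$ has a subgradient $n$ such that, for all $\mu\in P$ and $\theta\in\R^d$,
\[
\ip{n}{\mu-\nabla A(\theta)}\le2D|\X|\,e^{D\|\theta-y\|}\,e^{-W(y)/\Lambda}.
\]
\end{lemma}
\begin{proof}
Let $\mathcal U=\{\phi(x)-\phi(x'):x,x'\in\X\}$. A {\em flat} is the orthogonal complement of a subset of $\mathcal U$. There are finitely many flats, and $\R^d$ is one of them. Let $\mathrm{pr}_F$ be the orthogonal projection onto a flat $F$. Define $\varrho\in(0,1/4]$ by letting $4D\varrho$ be the least nonzero value of $\|\mathrm{pr}_Fu\|$ over flats $F$ and $u\in\mathcal U$. Put $s_j=\varrho^{d-j}$ for $0\le j\le d$, and
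\[
W(y)=\max_F\sqrt{1+s_{\mathrm{codim}F}^2}\;\|\mathrm{pr}_Fy\|,\qquad\Lambda=\frac2{D\varrho^d}.
\]
Fix $y\neq0$. Let $F$ attain the maximum, let $j$ be its codimension, and put $\omega=\mathrm{pr}_Fy$. Then $n=(1+s_j^2)^{1/2}\omega/\|\omega\|$ is a subgradient at $y$, and $\|n\|\le2$. From $\|y\|\le W(y)$ we get $\|y-\omega\|\le s_j\|\omega\|$. We claim that
\begin{equation}\label{eq:gap}
u\in\mathcal U,\ \ip nu>0\quad\Longrightarrow\quad\ip yu\ge W(y)/\Lambda.
\end{equation}
For such $u$, the flat $F'=F\cap u^\perp$ has codimension $j+1$. Since $F$ attains the maximum,
\[
\frac{\ip\omega u^2}{\|\mathrm{pr}_Fu\|^2}=\|\omega\|^2-\|\mathrm{pr}_{F'}y\|^2\ge\frac{s_{j+1}^2-s_j^2}{1+s_{j+1}^2}\|\omega\|^2\ge\frac{s_{j+1}^2}4\|\omega\|^2.
\]
Thus $\ip\omega u\ge2Ds_j\|\omega\|$, and so $\ip yu\ge Ds_j\|\omega\|\ge W(y)/\Lambda$. This proves \eqref{eq:gap}.

Let $x^*$ maximize $\ip n{\phi(x)}$, and put $u_x=\phi(x^*)-\phi(x)$. For $\mu\in P$,
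\[
\ip n{\mu-\nabla A(\theta)}\le\sum_xp_\theta(x)\ip n{u_x}.
\]
In each nonzero term, \eqref{eq:gap} gives $p_\theta(x)\le e^{-\ip\theta{u_x}}\le e^{D\|\theta-y\|-W(y)/\Lambda}$.
\end{proof}

\begin{lemma}\label{lem:growth}
Consider \eqref{eq:M} with $b_s\le1$ and any sequence $\mu_s\in P$. Put $\Xi_s=\sum_{j<s}b_j\zeta_{j+1}$. If $\|\theta_{t_0}\|\le R$ and $\|\Xi_s\|\le R$ for all $s\le t$, then $\|\theta_t\|\le\Lambda\log\beta_t+C$, where $C$ depends only on $\phi$ and $R$.
\end{lemma}
\begin{proof}
The points $y_s=\theta_s+\Xi_s$ satisfy $y_{s+1}-y_s=b_s(\mu_{s+1}-\nabla A(\theta_s))$ and $\|y_{s+1}-\theta_s\|\le R+D$. Put $W_s=W(y_s)/\Lambda$. Lemma~\ref{lem:norm} at $y_{s+1}$ gives
\[
W_{s+1}-W_s\le Cb_se^{-W_{s+1}},
\]
and this is trivial if $y_{s+1}=0$. By convexity, $e^{W_{s+1}}-e^{W_s}\le e^{W_{s+1}}(W_{s+1}-W_s)\le Cb_s$. Summing gives $e^{W_t}\le C\beta_t$.
\end{proof}

The next lemma is an analogue at infinity of the Bochnak--\L ojasiewicz inequality. Like that inequality, it is proved by curve selection.

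\begin{lemma}\label{lem:loj}
For each $\lambda\in\R$ there is $c>0$ such that $\|\nabla l(\theta)\|\ge c|l(\theta)-\lambda|$ for all $\theta\in\R^d$ with $|l(\theta)-\lambda|\le c$.
\end{lemma}
\begin{proof}
The real field expanded by all power functions $x\mapsto x^r$ $(x>0)$ is o-minimal. In it, a definable function $F$ on $(0,1)$ either vanishes near $0$ or satisfies $F(\epsilon)\sim c'\epsilon^r$ as $\epsilon\downarrow0$, for some $c'\ne0$ and $r\in\R$ \cite{Miller}. Definable choice holds, and definable functions of one variable are $C^1$ near $0^+$ and have a limit in $[-\infty,\infty]$ there \cite{vdD}. In the second case, therefore, $\epsilon F'/F$ has a limit, which equals $r$ by l'H\^opital's rule.

In the variables $z_i=e^{\theta_i}$, both $f=e^{N(l-\lambda)}-1$ and $\nabla_\theta l$ are definable. Suppose the lemma fails. Then there is a definable curve $z(\epsilon)$ along which $0<|f|<\epsilon$ and $\|\nabla l\|<\epsilon|f|$. Applying the preceding paragraph to each $z_i$ gives $\|\theta'(\epsilon)\|=O(1/\epsilon)$. For $F(\epsilon)=f(\theta(\epsilon))$ it gives $\epsilon F'/F\to r\ge1$. But $|F'|\le N(1+F)\|\nabla l\|\|\theta'\|=O(|F|)$, so $\epsilon F'/F\to0$. This is a contradiction.
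\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:p1}

\subsection{Part (a)}

Let $\tilde S_t$ be the sum of $\Delta^M_{s+1}$ over those $s<t$ at which \eqref{eq:tame} holds. It is a martingale with increments at most $Cs^{1/8}$. Azuma's inequality in each coordinate gives
\begin{equation}\label{eq:azuma}
\Pr\big[\|\tilde S_t\|>t^{2/3}\big]\le2d\exp(-ct^{1/12}).
\end{equation}
So, for large $t_0$, with probability at least $1-\exp(-t_0^{1/13})$ we have $\|\tilde S_t\|\le t^{2/3}$ for all $t\ge t_0$. On this event we prove \eqref{eq:tame} by induction. The constants below do not depend on $t_0$, on $\mu_{t_0}$ or on the states of the chains.

For large $t_0$, \eqref{eq:tame} holds at $t_0$. Suppose it holds at all times before $t$. Since $\beta_s\le Cs^{1-\gamma}\log s$, Lemma~\ref{lem:poisson} gives, for $s\le t$,
\begin{equation}\label{eq:sum}
\Big\|\sum_{j<s}\zeta_{j+1}\Big\|\le s^{2/3}+Cs^{1/8}+Cs^{1/4}\beta_s\le Cs^{2/3}.
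\end{equation}
As $\gamma>2/3$, summation by parts gives $\|\Xi_s\|\le C$. By Lemma~\ref{lem:growth},
\[
\|\theta_t\|\le\Lambda(1-\gamma)\log t+\Lambda\log\log t+C.
\]
Since $\Lambda(1-\gamma)<1/(8\kappa)$, this implies \eqref{eq:tame} at time $t$ if $t_0$ is large enough.

\subsection{Part (b)}

Put
\[
m_t=\frac{b_t(1-a_t)}{a_t},\qquad c_t=\min\{a_t,b_t\},\qquad\rho_t=\frac{b_t}{c_t},\qquad\eta_t=t^{2/3-\gamma}.
\]
Then $m_t\le\rho_t\le2+m_t$ and $\rho_t=O(t^{1-\gamma})$. Since $\alpha<1$ and $1-\gamma<1/18$,
\begin{equation}\label{eq:steps}
a_t-a_{t+1}=o(a_t^2),\quad m_{t+1}-m_t=O(m_t/t)=o(b_t),\quad\rho_t^2\eta_t=O(\sigma_t^{-3}).
\end{equation}
In Steps 1--4 we fix a path in $\T$, outside a null set, and take $t$ large.

\step{1}{Removing the noise.}

The bound \eqref{eq:azuma} also holds for $\Delta^E$. By the Borel--Cantelli lemma and the computation in \eqref{eq:sum}, both $S_t=\sum_{s<t}\xi_{s+1}$ and $\sum_{s<t}\zeta_{s+1}$ are $O(t^{2/3})$. So $\Xi_t$ is bounded, and Lemma~\ref{lem:growth} gives (i).

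Define $\nu_t\in P$ by $\nu_{t_0}=\mu_{t_0}$ and $\nu_{t+1}=(1-a_t)\nu_t+a_t\nabla B(\theta_t)$. Then $e_t=\mu_t-\nu_t$ obeys $e_{t+1}=(1-a_t)e_t+a_t\xi_{t+1}$. Hence $\tilde e_t=e_t-a_tS_t$ obeys
\[
\tilde e_{t+1}=(1-a_t)\tilde e_t-a_t^2S_t+(a_t-a_{t+1})S_{t+1}=(1-a_t)\tilde e_t+O(a_t^2t^{2/3}).
\]
As $a_{t+1}\ge a_t(1-a_t/2)$, induction shows that $\tilde e_t$, and hence $e_t$, is $O(a_tt^{2/3})$. Now sum the identity $b_te_{t+1}=b_t\xi_{t+1}-m_t(e_{t+1}-e_t)$ by parts, using $m_te_t=O(\eta_t)$ and \eqref{eq:steps}. This shows that $T_t=\sum_{s\ge t}b_s(e_{s+1}-\zeta_{s+1})$ converges and is $O(\eta_t)$. The points $y_t=\theta_t+T_t$ therefore satisfy
\begin{equation}\label{eq:y}
y_t-\theta_t=O(\eta_t),\qquad y_{t+1}-y_t=b_t\big(\nu_{t+1}-\nabla A(\theta_t)\big).
\end{equation}
Since $l$ and $\nabla l$ are Lipschitz, it suffices to prove the rates and (iii) for $y_t$.

\step{2}{A Lyapunov function for every ratio of step-sizes.}

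The vectors
\[
g_t=\nabla l(y_t),\qquad w_t=\nu_t-\nabla A(y_t),\qquad u_t=\nu_{t+1}-\nabla A(y_t)
\]
have norm at most $D$. Let $H_t$ be the average of $\nabla^2A$ over the segment $[y_t,y_{t+1}]$, and put $q_t=\ip{u_t}{H_tu_t}$. By \eqref{eq:y} and the recursion for $\nu_t$,
\begin{align}
y_{t+1}-y_t&=b_tu_t+O(b_t\eta_t),\label{eq:1}\\
m_t(u_t-w_t)&=b_t(g_t-u_t)+O(b_t\eta_t),\label{eq:2}\\
w_{t+1}&=u_t-b_tH_tu_t+O(b_t\eta_t).\label{eq:3}
\end{align}
Taylor's formula and \eqref{eq:2} give
\begin{align}
l(y_{t+1})-l(y_t)&=b_t\ip{g_t}{u_t}+O(b_t\eta_t)\label{eq:dl}\\
&\ge b_t\|u_t\|^2+\tfrac12m_t\big(\|u_t\|^2-\|w_t\|^2\big)-Cb_t\eta_t.\notag
\end{align}
By \eqref{eq:3}, $\|w_{t+1}\|^2=\|u_t\|^2-2b_tq_t+O(b_t\eta_t)$. So, by \eqref{eq:steps}, the energy $E_t=l(y_t)-\frac12m_t\|w_t\|^2$ satisfies
\begin{equation}\label{eq:dE}
E_{t+1}-E_t\ge\tfrac12b_t\|u_t\|^2+m_{t+1}b_tq_t-C\rho_tb_t\eta_t.
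\end{equation}

To control $g_t$ as well, put $\lambda_t=m_t/\rho_t\le1$ and $J_t=\lambda_t\ip{g_t}{w_t}$. Either $\lambda_t=m_t$ for all large $t$, or $\lambda_t=1-a_t$ for all large $t$. In both cases $\lambda_{t+1}-\lambda_t=o(c_t)$. Write
\begin{align*}
J_{t+1}-J_t={}&\lambda_t\ip{g_t}{u_t-w_t}+(\lambda_{t+1}-\lambda_t)\ip{g_t}{u_t}\\
&+\lambda_{t+1}\big(\ip{g_{t+1}}{w_{t+1}}-\ip{g_t}{u_t}\big).
\end{align*}
Up to $O(b_t\eta_t)$, the first line is at least $\frac34c_t\|g_t\|^2-2c_t\|u_t\|^2$, by \eqref{eq:2}. Up to the same error, the second line is at least $-D^2b_t\|u_t\|^2-\lambda_{t+1}b_t\|g_t\|\|H_tu_t\|$, by \eqref{eq:1} and \eqref{eq:3}. Since $\|H_tu_t\|^2\le D^2q_t$ and $\lambda_{t+1}\rho_t\le2m_{t+1}$,
\[
\lambda_{t+1}b_t\|g_t\|\|H_tu_t\|\le\tfrac14c_t\|g_t\|^2+2D^2m_{t+1}b_tq_t.
\]
Therefore
\begin{equation}\label{eq:dJ}
J_{t+1}-J_t\ge\tfrac12c_t\|g_t\|^2-(2+D^2)b_t\|u_t\|^2-2D^2m_{t+1}b_tq_t-Cb_t\eta_t.
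\end{equation}
Define
\[
\mathcal L_t=E_t+\frac{J_t}{8+4D^2},\qquad\Gamma_t^2=\|g_t\|^2+\rho_t\|u_t\|^2+\rho_t^2q_t+\sigma_t^{-3}.
\]
Combine \eqref{eq:dE} and \eqref{eq:dJ}, using \eqref{eq:steps}, $\rho_t\le3+m_{t+1}$ and $q_t\le D^2\|u_t\|^2$. We obtain
\[
\mathcal L_{t+1}-\mathcal L_t\ge C^{-1}c_t\Gamma_t^2-Cc_t\sigma_t^{-3}.
\]
Now $\mathcal L_t\le l(y_t)+D^2\le D^2$ and $c_t\sigma_t^{-3}\le4(\sigma_t^{-2}-\sigma_{t+1}^{-2})$. So $\mathcal L_t$ has a finite limit, which we call $l_\infty$, and $l(y_t)$ is bounded below. For large $C'$, the sequence $U_t=l_\infty-\mathcal L_t+C'\sigma_t^{-2}$ decreases strictly to $0$, and
\begin{equation}\label{eq:dU}
U_t-U_{t+1}\ge C^{-1}c_t\Gamma_t^2.
\end{equation}
Finally, \eqref{eq:2} gives $m_t\|u_t-w_t\|=O(b_t)=O(\sigma_t^{-3})$. Replacing $w_t$ by $u_t$ in $\mathcal L_t$ then gives
\begin{equation}\label{eq:Ll}
|\mathcal L_t-l(y_t)|\le C\Gamma_t^2.
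\end{equation}

\step{3}{Rates of convergence.}

By \eqref{eq:Ll} and $\sigma_t^{-2}\le\Gamma_t^{4/3}$,
\begin{equation}\label{eq:U}
U_t\le|l(y_t)-l_\infty|+C\Gamma_t^{4/3}\qquad\text{if }\Gamma_t\le1.
\end{equation}
If $\Gamma_t$ is below a small fixed constant, then \eqref{eq:Ll} lets us apply Lemma~\ref{lem:loj} at $y_t$ with $\lambda=l_\infty$. This gives $U_t\le C\Gamma_t$. For larger $\Gamma_t$ the same bound is trivial. So \eqref{eq:dU} yields $1/U_{t+1}-1/U_t\ge C^{-1}c_t$, and
\begin{equation}\label{eq:rate}
U_t=O(1/\sigma_t),\qquad\sum_{s\ge t}c_s\Gamma_s^2=O(1/\sigma_t).
\end{equation}
Averaging over the times $s$ with $\sigma_t/2\le\sigma_s<\sigma_t$ gives $\min_{s\le t}\|g_s\|=O(1/\sigma_t)$.

We turn to the last iterate. On the segments $[y_t,y_{t+1}]$, $l$ is bounded below, so $p_\theta(v^n)\ge c$ for every $n$. For any function $f$ on $\X$, it follows that $\E_\theta[(f-\E_\theta f)^2|v^n]\le C\,\mathrm{Var}_\theta f$ there. Taking $f=\ip u\phi$ gives $\nabla^2B\preceq C\nabla^2A$ and $\ip{\nabla l}u^2\le C\ip u{\nabla^2A\,u}$. Write $\|u\|_H^2=\ip u{Hu}$. Integrating along the segment and using \eqref{eq:1}, we get
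\begin{equation}\label{eq:len}
\|g_{t+1}-g_t\|+|l(y_{t+1})-l(y_t)|\le C\|y_{t+1}-y_t\|_{H_t}\le Cc_t\Gamma_t.
\end{equation}
Choose $t'$ with $1\le\sum_{t\le s<t'}c_s\le2$. By \eqref{eq:rate}, some $s\in[t,t')$ has $\Gamma_s^2=O(1/\sigma_t)$. At this time, $\|g_s\|^2$ and $|l(y_s)-l_\infty|$ are both $O(1/\sigma_t)$, by \eqref{eq:Ll} and \eqref{eq:rate}. By \eqref{eq:len} and the Cauchy--Schwarz inequality, $g$ and $l(y)$ vary by $O(\sigma_t^{-1/2})$ on $[t,t')$. This proves (ii).

If $\alpha\le\gamma$, then $\rho_t$ is bounded and $\sigma_t\asymp\beta_t$. Now \eqref{eq:dl} gives $|l(y_{s+1})-l(y_s)|\le Cc_s\Gamma_s^2$, so $l(y)$ varies by only $O(1/\sigma_t)$ on $[t,t')$. This proves the rate in (iv).

\step{4}{Convergence to a single point.}

Suppose that $y_t$ has a finite limit point $\theta^*$. By (ii), $\nabla l(\theta^*)=0$ and $l(\theta^*)=l_\infty$. Since $l$ is analytic, the \L ojasiewicz inequality \cite{Loj} gives $\vartheta\in[3/4,1)$ and a ball around $\theta^*$ on which $|l-l_\infty|^\vartheta\le C\|\nabla l\|$. While $y_t$ is in this ball, \eqref{eq:U} gives $U_t^\vartheta\le C\Gamma_t$ (trivially so if $\Gamma_t>1$), and minimality gives $H_t\succeq cI$. By \eqref{eq:len} and \eqref{eq:dU},
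\[
\|y_{t+1}-y_t\|\le Cc_t\Gamma_t\le C\,\frac{U_t-U_{t+1}}{U_t^\vartheta}\le C\big(U_t^{1-\vartheta}-U_{t+1}^{1-\vartheta}\big).
\]
Start from a time at which $y_t$ is close to $\theta^*$ and $U_t$ is small. The path then never leaves the ball and has finite length. This proves (iii).

\step{5}{Avoiding strict saddles.}

Let $\alpha\le\gamma$. Fix $\theta^*$ such that $H_l=\nabla^2l(\theta^*)$ has a positive eigenvalue, and put $H_B=\nabla^2B(\theta^*)$. We will find an open ball $\mathcal B$ around $\theta^*$, of radius $\delta\le1$, such that for all large $s$,
\begin{equation}\label{eq:stay}
\Pr[\theta_t\in\mathcal B\text{ for all }t\ge s\mid\F_s]\le1-c.
\end{equation}
By L\'evy's zero-one law, $\theta_t$ then eventually stays in $\mathcal B$ with probability zero. Countably many such balls cover all these points $\theta^*$, so (iv) follows. All constants in this step are deterministic.

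\smallskip\noindent{\bf Two copies.} From time $s$, run two conditionally independent copies of the algorithm, with joint filtration $\F_t$. Let $\tau$ be the first time $t\ge s$ at which either parameter is outside $\mathcal B$. The square of the left side of \eqref{eq:stay} is $\Pr[\tau=\infty|\F_s]$. Write $[X]$ for the difference between the two copies of a quantity $X$, and define $\Phi_t=(Z_t,Y_t)$ by
\[
Z_t=[\theta_t+m_t\mu_t+b_t(r^E_t-r^M_t)],\qquad Y_t=[m_t\mu_t+b_tr^E_t].
\]
Then $\Phi_s=0$. For $s\le t<\tau$, $\Phi_t$ is bounded and $[\theta_t]=Z_t-Y_t+O(b_t)$. From \eqref{eq:E} and \eqref{eq:M},
\begin{align*}
\theta_{t+1}-\theta_t+m_t(\mu_{t+1}-\mu_t)&=b_t\big(\nabla l(\theta_t)+\xi_{t+1}-\zeta_{t+1}\big),\\
m_t(\mu_{t+1}-\mu_t)&=b_t(1-a_t)\big(\nabla B(\theta_t)+\xi_{t+1}\big)-a_tm_t\mu_t.
\end{align*}
Apply Lemma~\ref{lem:poisson}, \eqref{eq:steps} and $1/t=O(b_t)$. For $s\le t<\tau$, we obtain
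\[
\Phi_{t+1}=\Phi_t+\mathcal J_t\Phi_t+b_t\mathcal N_{t+1}+\mathcal R_t,
\]
where $\mathcal N_{t+1}=([\Delta^E_{t+1}-\Delta^M_{t+1}],[\Delta^E_{t+1}])$ is a bounded martingale difference,
\[
\mathcal J_t(Z,Y)=\big(b_tH_l(Z-Y),\ b_tH_B(Z-Y)-a_tY\big),
\]
and
\[
\mathcal R_t=O\big(\delta b_t\|\Phi_t\|+\|Y_t\|/t+b_t^2\big)+\big(0,\,O(a_tb_t)\big).
\]

\smallskip\noindent{\bf An expanding quadratic form.} Put $\mathcal D_t(Z,Y)=b_t\|Z\|^2+a_t\|Y\|^2$. We claim that there are $\epsilon,c>0$, a quadratic form $Q_0$ and a vector $\omega=(\omega_1,\omega_2)$ with $\omega_1\ne0$, with the following property. For each $k>0$, the form $Q=Q_0+k\ip\omega\cdot^2$ satisfies, for all large $t$ and all $\Phi$,
\begin{equation}\label{eq:Q}
Q(\Phi+\mathcal J_t\Phi)\ge(1+\epsilon b_t)Q(\Phi)+c\,\mathcal D_t(\Phi).
\end{equation}

Suppose first that $\alpha=\gamma$, so that $\mathcal J_t=b_t\mathcal J$ for a fixed matrix $\mathcal J$. The top eigenvalue of the symmetric matrix $H_l-\lambda I-\frac\lambda{\lambda+a/b}H_B$ is positive at $\lambda=0$ and negative for large $\lambda$. So this matrix has a null vector $x\ne0$ for some $\lambda>0$. Then $(H_lx/\lambda,\,H_Bx/(\lambda+a/b))$ is an eigenvector of $\mathcal J$ with eigenvalue $\lambda$. Let $\omega$ be a left eigenvector for $\lambda$. It satisfies $(\lambda+a/b)\omega_2=-\lambda\omega_1$, so $\omega_1\ne0$. Choose $\epsilon\in(0,\lambda)$ such that $\mathcal J-\frac\epsilon2I$ has no eigenvalue on the imaginary axis. Solving Lyapunov's equation on its stable and unstable subspaces gives $Q_0$ with
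\[
\ip{\nabla Q_0(\Phi)}{\mathcal J\Phi}\ge\epsilon Q_0(\Phi)+\|\Phi\|^2,
\]
and \eqref{eq:Q} follows.

If $\alpha<\gamma$, let $\omega_1$ be an eigenvector of $H_l$ with eigenvalue $\lambda>0$, and let $\omega_2=0$. The same construction, applied to $H_l$, gives $\epsilon$ and a form $Q_1(Z)$. Put $Q_0=Q_1(Z)-\|Y\|^2$. We have $(1-a_t)^2\le1-a_t$, and the remaining terms are $O(b_t\|\Phi\|\|Y\|+b_t^2\|\Phi\|^2)=o(\mathcal D_t)$ because $b_t/a_t\to0$. So \eqref{eq:Q} holds again.

Now put $\Phi'_t=\Phi_t+\mathcal J_t\Phi_t$ and $\mathcal M_{t+1}=b_t\ip{\nabla Q(\Phi_t')}{\mathcal N_{t+1}}$. Then
\[
Q(\Phi_{t+1})=Q(\Phi'_t)+\mathcal M_{t+1}+\ip{\nabla Q(\Phi'_t)}{\mathcal R_t}+Q(b_t\mathcal N_{t+1}+\mathcal R_t).
\]
Write $\mathcal D_t=\mathcal D_t(\Phi_t)$. Below, $C_k$ and the $o(\cdot)$ terms may depend on $k$, but $C$ does not. The third term is at most
\[
C_k\delta\mathcal D_t+o(\mathcal D_t+b_t^2)+Ca_tb_t\|Y_t\|
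\]
in absolute value. Here we use $1/t=o(b_t)$ and $a_t=O(b_t)$ if $\alpha=\gamma$, and the explicit dependence of $Q$ on $Y$ if $\alpha<\gamma$. Also $Ca_tb_t\|Y_t\|\le\frac c4\mathcal D_t+C'b_t^2$. In both cases $\mathcal R_t=O(b_t)$ and $\ip\omega{\mathcal R_t}=O(b_t\|\Phi_t\|+b_t^2)$. So the fourth term is at least $\frac k2b_t^2\ip\omega{\mathcal N_{t+1}}^2-Cb_t^2-o(\mathcal D_t+b_t^2)$. Hence, if $\delta$ is small and $s$ is large in terms of $k$, then for $s\le t<\tau$,
\begin{equation}\label{eq:dQ}
Q(\Phi_{t+1})\ge(1+\epsilon b_t)Q(\Phi_t)+cb_t\|\Phi_t\|^2+\mathcal M_{t+1}+b_t^2\big(\tfrac k2\ip\omega{\mathcal N_{t+1}}^2-C_0\big).
\end{equation}
Here $C_0$ does not depend on $k$, and $\mathcal M_{t+1}$ is a martingale difference with $|\mathcal M_{t+1}|\le C_kb_t\|\Phi_t\|$.

\smallskip\noindent{\bf Excitation.} Let $z_t$ be one free chain of the first copy. Put $f=\ip{\omega_1}\phi$ and $V_\theta=M^{-2}\big(K_\theta(\hat f_\theta^2)-(K_\theta\hat f_\theta)^2\big)$. The chains move independently, so
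\[
\E[\ip\omega{\mathcal N_{t+1}}^2|\F_t]\ge V_{\theta_t}(z_t).
\]
By minimality, $\hat f_{\theta^*}$ is not constant. By {\bf(S1)}, $K_{\theta^*}$ is a strict contraction on mean-zero functions in $L^2(\pi_{\theta^*})$. Hence $\bar V=\pi_{\theta^*}V_{\theta^*}>0$. Fix $k=4(C_0+1)/\bar V$. Lemma~\ref{lem:poisson}, applied to $V_{\theta^*}$, gives for $s\le t<\tau$
\[
\ip\omega{\mathcal N_{t+1}}^2\ge\bar V-C(\delta+b_t)+\Delta'_{t+1}+r'_t-r'_{t+1},
\]
where $r'_t$ is bounded and $\Delta'_{t+1}$ is a bounded martingale difference.

Let $\chi_t=\prod_{j=s}^t(1+\epsilon b_j)^{-1}$. Then $\chi_t\to0$ and $\sum_{t\ge s}\chi_tb_t=1/\epsilon$. Also $\sum_{t\ge s}\chi_tb_t^2\asymp b_s$, where the lower bound comes from the terms $t\le2s$. With the decreasing weights $\chi_tb_t^2$, the terms $r'_t-r'_{t+1}$ sum to $O(b_s^2)$. The weighted sum of the $\Delta'_{t+1}$, stopped at $\tau$, has variance $O(b_s^3)$. So, for small $\delta$ and outside an event of conditional probability $O(b_s)$, $\tau=\infty$ implies
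\[
\sum_{t\ge s}\chi_tb_t^2\ip\omega{\mathcal N_{t+1}}^2\ge\frac{\bar V}2\sum_{t\ge s}\chi_tb_t^2.
\]
When this holds and $\tau=\infty$, multiply \eqref{eq:dQ} by $\chi_t$ and sum. Since $Q(\Phi_s)=0$ and $\chi_tQ(\Phi_{t+1})\to0$, there is a constant $c'>0$ such that
\begin{equation}\label{eq:bad}
-\sum_{t\ge s}\chi_t\mathcal M_{t+1}\ge c'\Big(b_s+\sum_{t\ge s}\chi_tb_t\|\Phi_t\|^2\Big).
\end{equation}
Put $x=c'/(C_k^2b_s)$. By Hoeffding's lemma,
\[
\exp\Big(-x\sum_{s\le t<n\wedge\tau}\chi_t\mathcal M_{t+1}-\frac{x^2C_k^2}2\sum_{s\le t<n\wedge\tau}\chi_t^2b_t^2\|\Phi_t\|^2\Big)
\]
is a supermartingale in $n$ that starts at $1$. If $\tau=\infty$ and \eqref{eq:bad} holds, its limit is at least $\exp((c'/C_k)^2)$, since $\chi_tb_t\le b_s$. Therefore
\[
\Pr[\tau=\infty|\F_s]\le\exp\big(-(c'/C_k)^2\big)+O(b_s).
\]
This gives \eqref{eq:stay} and completes the proof of Theorem~\ref{thm:main}. \qed

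\section{Proof of Theorem \ref{thm:bdd}}\label{sec:p2}

We work on the event that $\theta_t$ is bounded. Lemma~\ref{lem:poisson}, martingale convergence and summation by parts give the following property.
\begin{itemize}
\item[\bf P.] If $f_t$ is an adapted sequence of vectors, then $\sum\ip{f_t}{\xi_{t+1}}$ and $\sum\ip{f_t}{\zeta_{t+1}}$ converge almost surely on $\{\sum\|f_t\|^2+\sum\|f_{t+1}-f_t\|<\infty\}$.
\end{itemize}

\step{1}{The free energy converges.}

We use the free energy of Neal and Hinton \cite{NH}. Let $\mathcal V$ be the span of all differences $\phi(v^n,h)-\phi(v^n,h')$. The sample averages in \eqref{eq:E} and the values of $\nabla B$ lie in one translate $\mathcal A$ of $\mathcal V$. Restricted to $\mathcal V$, $NB$ is the log-partition function of a minimal family on $(\X^h)^N$. The mean map of a finite minimal family is a diffeomorphism onto the interior of its mean polytope \cite[Proposition 3.2 and Theorem 3.3]{WJ}. So $\nabla B$ maps $\mathcal V$ diffeomorphically onto a relatively open convex set $\mathcal O=\nabla B(\R^d)\subset\mathcal A$. Call the inverse $\psi$. The convex conjugate $B^*$ is smooth on $\mathcal O$, with gradient $\psi$ along $\mathcal A$.

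Let $\bar\mu_t$ be the orthogonal projection of $\mu_t$ onto $\mathcal A$. It also obeys \eqref{eq:E}. The difference $\mu_t-\bar\mu_t$ is multiplied by $1-a_t$ at each step, so it tends to $0$ with finite total variation. By {\bf P}, $\sum a_t\xi_{t+1}$ converges. Summation by parts in \eqref{eq:E} then shows that $\bar\mu_t$ approaches the convex hull of the points $\nabla B(\theta_s)$. So $\bar\mu_t$ eventually stays in a compact convex subset of $\mathcal O$. Put
\[
F_t=\ip{\theta_t}{\mu_t}-A(\theta_t)-B^*(\bar\mu_t),\quad w_t=\mu_t-\nabla A(\theta_t),\quad u_t=\nabla B(\theta_t)-\bar\mu_t.
\]
Up to absolutely summable terms, Taylor's formula gives
\[
F_{t+1}-F_t=b_t\ip{w_t}{w_t-\zeta_{t+1}}+a_t\ip{\theta_t-\psi(\bar\mu_t)}{u_t+\xi_{t+1}}.
\]
Both noise series converge by {\bf P}; set $\psi=0$ off $\mathcal O$ to define their early terms. Since $B$ is convex with $D^2$-Lipschitz gradient, $\ip{\theta_t-\psi(\bar\mu_t)}{u_t}\ge\|u_t\|^2/D^2$. As $F_t$ is eventually bounded, it converges, and
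\begin{equation}\label{eq:diss}
\sum_tb_t\|w_t\|^2+\sum_ta_t\|u_t\|^2<\infty.
\end{equation}

\step{2}{Both residuals vanish.}

Fix $\epsilon>0$, and let $t'\ge t$ be the first time with $\|w_{t'}\|\le\epsilon$. By \eqref{eq:diss}, $t'$ is finite and $\sum_{t\le s<t'}b_s\to0$ as $t\to\infty$. So $\theta$ varies by $o(1)$ on $[t,t']$. Put $\chi_s=\prod_{t\le j<s}(1-a_j)$. By \eqref{eq:E} and the convergence of $\sum a_s\xi_{s+1}$, we have $u_s=\chi_su_t+o(1)$ uniformly on $[t,t']$. With sums over $t\le s<t'$, we have $\sum a_s\chi_s\le1$ and $\sum a_s\chi_s^2\ge\frac12(1-\chi_{t'})$. Hence
\[
\tfrac12(1-\chi_{t'})\|u_t\|\le\Big\|\sum a_s\chi_su_s\Big\|+o(1)\le\Big(\sum a_s\|u_s\|^2\Big)^{1/2}+o(1)=o(1).
\]
Thus $u_{t'}-u_t\to0$, so $\mu_{t'}-\mu_t\to0$ and $w_{t'}-w_t\to0$. Since $\epsilon$ is arbitrary, $w_t\to0$.

Next let $t'\ge t$ be the first time with $\|u_{t'}\|\le\epsilon$. By \eqref{eq:diss}, $\sum_{t\le s<t'}a_s\to0$, so $\mu_{t'}-\mu_t\to0$. As $w_t\to0$, we get $\nabla A(\theta_{t'})-\nabla A(\theta_t)\to0$. Since $A$ is strongly convex on bounded sets, $\theta_{t'}-\theta_t\to0$. Hence $u_{t'}-u_t\to0$, and so $u_t\to0$.

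It follows that $\nabla l(\theta_t)=u_t+w_t+o(1)\to0$. Finally, the identity $B^*(\nabla B(\theta))=\ip\theta{\nabla B(\theta)}-B(\theta)$ gives $F_t-l(\theta_t)\to0$, so $l(\theta_t)$ converges. \qed

\end{document}
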